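# Recovering a Predictive Model of a POMDP from One Exact Internal-State Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-gradient methods for finite state controllers aim to improve behaviour in a partially observable Markov decision process (POMDP) without learning a model of it. Their best known weakness is that the gradient can be zero although better policies exist. We show that, for a suitable controller, one exact gradient contains a predictive model of the world. Our results cover finite POMDPs with a unique stationary distribution under uniformly random actions. They need no observability or rank condition.

For fixed observation and action sets, we construct one controller with $O(n^2)$ internal states that works for every such POMDP with at most $n$ states. Its gradient determines, up to a common additive constant, the average reward of every controller that has a unique stationary distribution. The gradient is zero only if all these rewards are equal. Otherwise it also determines the law of the observations under every policy, from the stationary start. Recovery uses only linear algebra. For any single POMDP, almost every controller with a suitable $O(n)$ number of internal states does the same. Both orders are optimal. For the explicit controller we also prove a stability bound that is polynomial in the horizon for fixed $n$.

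**Keywords:** Partially Observable Markov Decision Processes, Finite State Controllers, Policy Gradient, Predictive State Representations

## 1. Introduction

An agent in a partially observable world can learn a model and plan with it, or it can adjust a policy directly. Finite state controllers (FSCs) give the direct approach a memory, in the form of internal states (I-states) whose transitions are trained along with the actions (Meuleau et al., 1999; Aberdeen and Baxter, 2002). Part of their appeal is that they can ignore whatever does not affect the reward.

Aberdeen and Baxter (2002, Theorem 8) found a basic obstacle. When the I-states are undifferentiated, the gradient with respect to the memory parameters is zero in every POMDP. They proposed sparse random initial controllers as a remedy that needs no domain knowledge. This leaves two questions. Is there an initial controller whose gradient is non-zero whenever improvement is possible? And how much does a gradient say about the world?

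We answer both for finite POMDPs with a unique stationary distribution under uniformly random actions. Let $n$ bound the number of world states, and hold the observation and action sets fixed.

- **One fixed controller suffices.** An explicit controller with $O(n^2)$ I-states has zero gradient only when no controller with a unique stationary distribution can improve on it. Otherwise its exact gradient yields a complete predictive model and all differences of average reward (Theorems 2 and 4).
- **Random controllers can be smaller.** For each world, ordinary random initialisation with $O(n)$ I-states has the same property with probability one (Theorem 3).
- **Both sizes are optimal.** In particular, any fixed controller with $n_g$ I-states, subject to an ergodicity condition, has zero gradient in some world with at most $34\sqrt{n_g}$ states in which it is suboptimal (Theorem 8). Sparsity does not avoid this.
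- **The information is stable.** For the explicit controller, worlds with close gradients give all policies close finite-horizon values, apart from a transient term. The amplification is polynomial in the horizon for fixed $n$ (Theorem 6).

For example, suppose a delivery robot can see a flickering lamp that has no bearing on its reward. A trained controller should ignore the lamp. Yet if the robot's actions affect its average reward, the gradient at a large enough random initial controller determines the entire law of the flicker.

These results concern the information in a gradient. They do not show that gradient ascent reaches a global optimum, that planning in the recovered model is easy, or that few samples give the required precision.

Section 2 fixes notation. Section 3 gives the recovery algorithm and treats random controllers. Section 4 constructs the universal controller. Section 5 considers small and inexact gradients, and Section 6 gives the lower bounds.

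## 2. Partially Observable Markov Decision Processes

### 2.1 POMDP Definition

A *world* has $n_s$ states, $n_o$ observations and $n_u\ge2$ actions. In state $i$ it pays $r(i)$ and emits observation $y$ with probability $\nu(y|i)$. After action $u$ it moves to state $j$ with probability $q(j|i,u)$.

A *letter* is a pair $a=(y,u)$, and there are $m=n_on_u$ letters. Put

$$Q_a[i,j]=\nu(y|i)q(j|i,u),\qquad Q_y=\frac1{n_u}\sum_uQ_{y,u},\qquad \bar Q=\sum_yQ_y .$$

For a word $w=a_1\cdots a_t$ write $Q_w=Q_{a_1}\cdots Q_{a_t}$, and likewise for other families of matrices. Distributions are row vectors, and $\mathbf 1$ is a column of ones.

**Assumption 1** *The matrix $\bar Q$ has a unique stationary distribution $b$.*

The Cesàro limit of $\bar Q^t$ is then $\mathbf 1b$. The *predictive law* of the world is $p(w)=bQ_w\mathbf 1$. This is the probability of the observations in $w$ when the actions in $w$ are played from $b$. It fixes the law of the observations under every policy. The *reachable space* is $\mathcal R=\operatorname{span}_w\{bQ_w\}$.

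### 2.2 Agents With Internal State

A policy $\sigma$ may depend on the whole history. We write $\sigma(w)$ for the probability that it plays the actions of $w$ when shown the observations of $w$.

An FSC in I-state $g$ observes $y$, moves to I-state $h$ with probability $\omega(h|g,y)$, and plays $u$ with probability $\mu(u|h,y)$. The rows of $\omega$ are soft-max functions of parameters $\phi_{gyh}$. With $M_a[g,h]=\omega(h|g,y)\mu(u|h,y)$, the joint chain has transition matrix

$$P=\sum_aQ_a\otimes M_a .$$

The controller is *admissible* if $P$ has a unique stationary distribution $\pi$. Its long-term average reward is then $\eta=\sum_{i,g}\pi_{i,g}r(i)$.

Under Assumption 1, a controller is admissible whenever $\omega>0$ and every action is possible after every observation. Indeed, every start can reach a fixed recurrent world state, and the possible successors from there do not depend on the I-state.

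We sometimes describe a controller by *nodes*: at node $k$, on observing $y$, it draws a pair $(u,k')$. This is an FSC whose I-states are node/action pairs and whose $\mu$ plays the stored action.

### 2.3 Mathematical Preliminaries

Arrange $\pi$ as an $n_s\times n_g$ matrix $\Pi$. For $\beta\in(0,1]$, let $X$ be the $n_s\times n_g$ matrix whose columns solve

$$X_g=r-\bar\eta\mathbf 1+\beta\sum_{a,h}M_a[g,h]\,Q_aX_h .\tag{1}$$

Here $\bar\eta=\eta$ if $\beta=1$, and $\bar\eta=0$ otherwise. The solution is unique, except that for $\beta=1$ a constant may be added to all entries.

Regarding $X$ as a vector, define $\nabla_\beta\eta=\pi(\nabla^\phi P)X$. For $\beta=1$ this is the true gradient $\nabla^\phi\eta$, as one sees by differentiating (1) and multiplying by $\pi$. For $\beta<1$ it is the biased gradient estimated by IState-GPOMDP (Aberdeen and Baxter, 2002, Theorem 5; Baxter and Bartlett, 2001).

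Divide entry $(g,y,h)$ of $\nabla_\beta\eta$ by $\omega(h|g,y)$, and collect the results over $g$ in a vector $\Delta_{y,h}\in\mathbb R^{n_g}$. Differentiating the soft-max gives

$$\Delta_{y,h}=\Pi^\top\sum_u\mu(u|h,y)\,Q_{y,u}X_h-\Gamma_y .\tag{2}$$

The vector $\Gamma_y$ is independent of $h$, and is fixed by $\sum_h\omega(h|g,y)\Delta_{y,h}(g)=0$ for all $g$.

Finally, define the *advantage vectors*

$$z_{y,u}=(Q_{y,u}-Q_y)X_1 .$$

## 3. Models from Gradients

### 3.1 Informative Controllers

Equation (2) places the world's matrices between two factors. The factor $\Pi$ records what the I-states know about the past, and $X$ records how they differ in the future. Undifferentiated I-states make the columns of $X$ equal. We consider the other extreme.

**Definition 1** *Let $\mathcal D=\operatorname{span}_h\{X_h-X_1\}$. An admissible controller is* informative *for a world and a discount $\beta$ if:*

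1. *the rows of $\Pi^\top$ span $\mathcal R$;*
2. *$z_a\in\mathcal D$ and $Q_a\mathcal D\subseteq\mathcal D$ for every letter $a$;*
3. *for each $y$, the vectors $\mu(\cdot|h,y)\otimes(X_h-X_1,\,1)$, over all $h$, span $\mathbb R^{n_u}\otimes(\mathcal D\oplus\mathbb R)$.*

### 3.2 The MFG Algorithm

Algorithm 1 is named MFG, for Model From Gradient. It is not told the number of world states, the rewards or $\eta$.

---

**Algorithm 1** MFG

1. **Given:** the tables $\omega>0$ and $\mu$, the discount $\beta$, and the vector $\nabla_\beta\eta$.
2. Form the vectors $\Delta_{y,h}$.
3. Set $K_h=\beta\sum_{y,h'}\big(\omega(h'|h,y)-\omega(h'|1,y)\big)\Delta_{y,h'}$ and $\mathcal K=\operatorname{span}_h\{K_h\}$.
4. Find linear maps $B_a:\mathcal K\to\mathcal K$ and vectors $t_a\in\mathbb R^{n_g}$ satisfying
$$\Delta_{y,h}=\sum_u\mu(u|h,y)\,(B_{y,u}K_h+t_{y,u})\quad\text{for all }y,h.$$
5. Set $\hat z_{y,u}=t_{y,u}-\frac1{n_u}\sum_{u'}t_{y,u'}$ and $\hat\rho=-\sum_{a,h}M_a[1,h]\,(\hat z_a+B_aK_h)$.
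6. With $\bar B=\frac1{n_u}\sum_aB_a$, let $E$ project onto the kernel of $I-\bar B$ along its range.
7. Return $(B_a)$, $(\hat z_a)$, $\hat\rho$ and $E$.

---

Every step is linear algebra of size polynomial in $n_g$, $n_o$ and $n_u$. For rational input the algorithm runs in polynomial time.

**Theorem 2** *Let Assumption 1 hold, and let the controller be informative with $\omega>0$. Given the exact gradient, MFG has a unique output, with the following properties.*

*(a) If $\nabla_\beta\eta\ne0$, then $p(w)=\operatorname{tr}(B_wE)$ for every word $w$.*

*(b) Let $\beta=1$, and for any policy $\sigma$ put*

$$\hat A_t(\sigma)=\sum_{|w|=t}\mathbf 1^\top EB_w\Big(\sigma(w)\hat\rho+\sum_a\sigma(wa)\hat z_a\Big).$$

*If the world starts from $b$, then*

$$\lim_{H\to\infty}\frac1H\sum_{t<H}\big(\mathbb E_\sigma r(i_t)-\eta-\hat A_t(\sigma)\big)=0 .$$

*Thus the gradient determines $\eta(\sigma)-\eta$ for every admissible controller $\sigma$, of any size. If the gradient is zero, all admissible controllers have the same average reward.*

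The proof is in Appendix A.1. Part (a) holds for every $\beta>0$. Hence a non-zero biased gradient retains the whole predictive law, however slowly the world mixes.

### 3.3 Random Initialisation

**Theorem 3** *Fix $\beta\in(0,1]$ and a world satisfying Assumption 1. Let both $\omega$ and $\mu$ be soft-max lookup tables, with $n_g\ge n_u(n_s+1)$. Then the controller is informative for Lebesgue-almost every choice of parameters.*

The proof is in Appendix A.2. The theorem applies to any initial parameter distribution with a density, including arbitrarily small perturbations of the undifferentiated controller.

### 3.4 Related Work

Recovering a linear model from products of past and future factors goes back to Carlyle and Paz (1971). It underlies predictive state representations (Littman et al., 2001) and spectral learning (Boots et al., 2011; Hsu et al., 2012), and MFG uses this algebra. Those methods need histories and tests of full rank. These are assumed, found by adaptive queries (Beimel et al., 2000), or obtained by listing exponentially many words. Our contribution is that one policy gradient supplies the required products, at controller sizes of optimal order.

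Richens et al. (2025) extract a world model from an agent that is already competent at many goals, and arXiv:2612.45693 treats the partially observable case. We use one reward function and an untrained agent.

In linear-quadratic control and estimation, non-degenerate stationary points are globally optimal (Umenberger et al., 2022; Tang et al., 2023). We borrow the term "informative" from Umenberger et al.

## 4. A Universal Controller

The exceptional set in Theorem 3 depends on the world. We now construct a controller, the *probe*, that avoids all such exceptions at once.

### 4.1 The Probe

Fix a bound $n$ on the number of world states. Number the letters $a=1,\dots,m$ and put

$$N=4mn^2,\qquad \epsilon=\frac1{32mn},\qquad \lambda_a=\frac14+\frac a{4m},\qquad \kappa_a(i,j)=\frac{\epsilon\lambda_a^{\,j-i-1}}{j}\quad(0\le i<j).$$

The probe has *recording nodes* $(+,j)$ and $(-,j)$ for $0\le j\le N$, and *steering nodes* $(*,j)$ for $1\le j\le N$.

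Begin with the same rule at every node. The action is uniform and, independently, the next node is:

- uniform over all nodes, with probability $1/4$;
- $(+,0)$, with probability $1/4$;
- uniform on $\{(+,0),(-,0)\}$, with probability $1/2$. We call this the *default move*.

Now modify the rule at observation $y$ as follows, for each action $u$, with $a=(y,u)$. Probability taken from or added to the default move is split equally between its two destinations.

1. At $(\pm,i)$, for $i<j\le N$, move probability $\kappa_a(i,j)$ from the default move with action $u$ to the pair $(u,(\pm,j))$, keeping the sign.
2. At $(*,j)$, for $1\le i<j$, move probability $\kappa_a(i,j)$ from the default move with action $u$ to the pair $(u,(*,i))$.
3. At $(*,j)$, take probability $\kappa_a(0,j)$ from the default move, equally from all actions, and add it to the default move with action $u$.

Each action has default probability $1/(2n_u)$ and loses at most $3\epsilon$. The rule is therefore valid, and $\omega>0$. We let I-state 1 belong to a recording node.

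**Theorem 4** *The probe has $n_u(12mn^2+2)$ I-states. It is informative for every $\beta\in(0,1]$ and every world with at most $n$ states that satisfies Assumption 1.*

The jump probabilities are chosen so that the balance equations produce the Taylor coefficients of a solution of a linear differential equation, with one pole for each letter. A non-zero component of such a solution cannot vanish to very high order. The next lemma makes this precise.

**Lemma 5** *Let $A_1,\dots,A_m$ be real square matrices of size at most $2n$, all of whose convex combinations have spectral radius at most 1. Given a row vector $f_0$, define*

$$f_j=\sum_a\sum_{i<j}\kappa_a(i,j)\,f_iA_a\qquad(j\ge1).\tag{3}$$

*Then $\operatorname{span}\{f_0,\dots,f_N\}=\operatorname{span}_w\{f_0A_w\}$.*

Both results are proved in Appendix A.3.

### 4.2 Related Work

Lemma 5 is a form of identity test for noncommutative series. Forbes and Shpilka (2013) gave such tests of quasi-polynomial size for branching programs. We recall truncated iterated integrals being used as a single test point for noncommutative formulas (OpenAI, 2026), and claim no priority for that device. The bound on the order of vanishing follows the classical method of Shidlovskii (see Bertrand and Beukers, 1985). We prove in full the version needed here, which covers infinite series with one fixed $\epsilon$.

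## 5. Small FSC Gradients

A non-zero gradient might still be exponentially small in the time over which memory is needed. For a bounded number of world states, the probe rules this out.

Take $\beta=1$, and let $\eta$, $\Pi$ and $X$ refer to the probe. Let $v=\mathbf 1^\top\Pi^\top\bar Q$ be the law of the world state after the stationary probe is followed by one uniform action. With the world started from $v$, define

$$V_H(\sigma)=\frac1H\sum_{t<H}\mathbb E_\sigma r(i_t)-\eta,\qquad s=\max_iX_1(i)-\min_iX_1(i).$$

**Theorem 6** *There is a constant $C$, depending only on $n$, $n_o$ and $n_u$, with the following property. For every world with $n_s\le n$ states satisfying Assumption 1, every policy $\sigma$ and every $H\ge1$,*

$$|V_H(\sigma)|\le CH^{n_s-1}\|\nabla^\phi\eta\|_\infty+\frac sH .$$

*For a second such world, marked by tildes,*

$$|V_H(\sigma)-\tilde V_H(\sigma)|\le CH^{n_s+\tilde n_s-1}\|\nabla^\phi\eta-\nabla^\phi\tilde\eta\|_\infty+\frac{s+\tilde s}H .$$

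For an integer $\tau\ge1$, call an admissible controller *$\tau$-mixing* if, for all $t$, every row of $P^t$ is within $\ell_1$ distance $2\exp(-\lfloor t/\tau\rfloor)$ of $\pi$.

**Corollary 7** *In such a world, let $|r|\le R$. Suppose that the probe and another controller are both $\tau$-mixing, and that the latter has average reward larger by $G>0$. Then the probe's gradient satisfies*

$$\|\nabla^\phi\eta\|_\infty\ge\frac G{2C}\Big(\frac G{26R\tau}\Big)^{n_s-1}.$$

The proofs are in Appendix A.4. No singular value of the world enters these bounds. However, $C$ comes from a compactness argument, and we do not estimate it. The second inequality of Theorem 6 applies to any world in the class fitted to an inexact gradient. It does not assert that MFG itself is numerically stable.

### 5.1 Related Work

The power of $H$ comes from a feedback version of the uniform bound on matrix products conjectured by Epperlein and Wirth (2023). That bound is proved in Colbrook and Stepaniants (2026, Theorem 2.1). The idea of comparing two norms in a common basis is due to Bochi (2003).

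## 6. The Number of I-states

In this section a controller may be dense or sparse. We require only that its I-state chain has a unique stationary distribution when observation 1 is repeated forever. The gradient is the true gradient with respect to the soft-max parameters of all non-zero entries of $\omega$ and $\mu$.

**Theorem 8** *(a) For every such controller with $n_g$ I-states, there is a world with at most $34\sqrt{n_g}$ states, satisfying Assumption 1, in which its gradient is zero and some admissible controller earns strictly more.*

*(b) Fix any distribution over such controllers with $n_g$ I-states, and any measurable procedure that is given the controller and its gradient. There is a world with at most $24(n_g+n_u)$ states, satisfying Assumption 1, in which the procedure recovers all differences of average reward with probability zero.*

The proof is in Appendix A.5. For fixed $n_o$ and $n_u$, recovery from one gradient therefore needs $\Theta(n)$ I-states with random initialisation and $\Theta(n^2)$ with deterministic initialisation. The quadratic cost is already necessary just to avoid zero gradients. Initialisation from data about the world, as in arXiv:2612.15300, is outside the scope of these bounds.

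## 7. Future Work

An explicit value for $C$ would show how much precision recovery needs in the worst case. It would also be useful to identify classes of worlds for which modest precision suffices.

We have not determined how many I-states a *random* controller needs merely to have a non-zero gradient. Theorem 3 gives $O(n)$. Improving this leads to the problem of small branching programs that vanish on all matrices of a given size, studied by Bogdanov and Wee (2005).

## 8. Conclusion

Undifferentiated I-states produce a memory gradient that says nothing about the world. We have proved a converse for finite worlds satisfying Assumption 1. With enough suitably differentiated I-states, one exact gradient determines all differences of average reward between admissible controllers. Unless these differences vanish, it also determines the whole predictive law. For fixed observation and action sets, the number of I-states required is linear in the number of world states for a random controller and quadratic for a fixed one.

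## Appendix A. Proofs

### A.1 Proof of Theorem 2

**The output.** Subtract (1) for I-state 1 from (1) for $h$, multiply by $\Pi^\top$, and use (2). The terms $\Gamma_y$ cancel because each row of $\omega$ sums to one. Hence

$$K_h=\Pi^\top(X_h-X_1),\qquad \mathcal K=\Pi^\top\mathcal D .$$

By condition 1, the kernel of $\Pi^\top$ is the annihilator of $\mathcal R$, which every $Q_a$ preserves. Together with condition 2, this shows that

$$B_a\Pi^\top x=\Pi^\top Q_ax\qquad(x\in\mathcal D)\tag{4}$$

defines linear maps on $\mathcal K$. By (2), these maps and the vectors $t_{y,u}=\Pi^\top Q_{y,u}X_1-\Gamma_y$ solve line 4.

By condition 3, the vectors $\mu(\cdot|h,y)\otimes(K_h,1)$ span $\mathbb R^{n_u}\otimes(\mathcal K\oplus\mathbb R)$. The solution of line 4 is therefore unique. In particular, $\hat z_a=\Pi^\top z_a$.

By (4), the Cesàro limit of $\bar B^t$ exists. It is thus the projection $E$, and

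$$E\Pi^\top x=(bx)\,\Pi^\top\mathbf 1,\qquad \mathbf 1^\top EB_w\Pi^\top x=bQ_wx\qquad(x\in\mathcal D).\tag{5}$$

The gradient is zero exactly when $\mathcal K=0$. One direction follows from line 3. Conversely, if $\mathcal K=0$ then every $\hat z_a$ is zero, so $\Delta_{y,h}$ is independent of $h$. The normalisation after (2) then makes it zero.

**Part (a).** If $\mathcal K\ne0$, then $bQ_{w_0}x\ne0$ for some $x\in\mathcal D$ and some word $w_0$. The Cesàro limit of $\bar Q^tQ_{w_0}x$ is a non-zero multiple of $\mathbf 1$, so $\mathbf 1\in\mathcal D$.

For any word $w$, the map $B_wE$ sends $\Pi^\top x$ to $(bx)\Pi^\top Q_w\mathbf 1$ for all $x\in\mathcal D$. It has rank at most one, and its trace is $bQ_w\mathbf 1=p(w)$.

**Part (b).** Put $\rho=r-\eta\mathbf 1+\bar QX_1-X_1$. Equation (1) gives

$$\rho=-\sum_{a,h}M_a[1,h]\big(z_a+Q_a(X_h-X_1)\big).\tag{6}$$

Thus $\rho\in\mathcal D$ and $\hat\rho=\Pi^\top\rho$. For any initial distribution $v$, define

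$$A_t(\sigma,v)=\sum_{|w|=t}vQ_w\Big(\sigma(w)\rho+\sum_a\sigma(wa)z_a\Big).$$

The terms containing $\rho$ sum to $\mathbb E_\sigma\rho(i_t)$. Those containing $z_a$ sum to $\mathbb E_\sigma X_1(i_{t+1})-\mathbb E_\sigma(\bar QX_1)(i_t)$. Therefore

$$\mathbb E_\sigma r(i_t)-\eta=A_t(\sigma,v)+\mathbb E_\sigma X_1(i_t)-\mathbb E_\sigma X_1(i_{t+1}).\tag{7}$$

By (5), $\hat A_t(\sigma)=A_t(\sigma,b)$. The last two terms of (7) telescope, which proves the limit. If the gradient is zero, then $\mathcal K=0$ and every $\hat A_t(\sigma)$ is zero. ∎

### A.2 Proof of Theorem 3

Let $x^0$ solve (1) for the memoryless uniform policy. Put

$$z^0_{y,u}=(Q_{y,u}-Q_y)x^0,\qquad \mathcal D_0=\operatorname{span}_{w,a}\{Q_wz^0_a\}.$$

**Reduction to rank conditions.** For any admissible controller, $\pi$ is a Cesàro limit with the world started from $b$. Hence the rows of $\Pi^\top$ lie in $\mathcal R$.

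Put $\Xi_g=X_g-x^0$. Regarded as a vector on joint states, $\Xi$ satisfies

$$\Xi=Z-\delta\mathbf 1+\beta P\Xi,\qquad Z_g=\sum_{a,h}M_a[g,h]z^0_a,$$

where $\delta$ is a scalar that is zero if $\beta<1$. The matrices with all columns in $\mathcal D_0$ form a $P$-invariant space $\mathcal V$ containing $Z$.

If $\beta<1$, it follows that $\Xi\in\mathcal V$. If $\beta=1$, the invertible matrix $I-P+\mathbf 1\pi$ preserves $\mathcal V+\mathbb R\mathbf 1$ and maps $\Xi$ into it, so $\Xi\in\mathcal V+\mathbb R\mathbf 1$.

In both cases $\mathcal D\subseteq\mathcal D_0$. Also $z_a\in\mathcal D_0$, because $(Q_{y,u}-Q_y)\mathbf 1=0$. The controller is therefore informative provided that:

- $\Pi$ has rank $\dim\mathcal R$;
- for each $y$, the vectors in condition 3 have rank $n_u(\dim\mathcal D_0+1)$.

The entries of $\Pi$ and $X_h-X_1$ are rational functions of the tables $\omega$ and $\mu$. They are obtained by inverting $I-P+\mathbf 1\pi_0$ for a fixed distribution $\pi_0$, and also $I-\beta P$ when $\beta<1$. Their denominators are non-zero at every admissible controller.

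A minor that is non-zero at one admissible controller is consequently non-zero for almost all tables. Since the soft-max is a submersion, it is non-zero for almost all parameters. It remains to give one example for each rank condition.

Each example has at most $n_s+1$ nodes. Spare I-states copy the transitions of I-state 1 and are never entered.

**First example.** Choose a prefix-closed set of words for which the vectors $bQ_w$ form a basis of $\mathcal R$. Use these words as nodes, together with an idle node. Play uniform actions. With probability $1/2$, go to the empty word. Otherwise move from $w$ to $wa$ if that is a node, and go to the idle node in all other cases.

The resets make this controller admissible, and its world marginal is $b$. The rows of $\Pi^\top$ belonging to node $w$ sum to $\frac12(2n_u)^{-|w|}bQ_w$. The first rank condition follows.

**Second example.** Choose a basis of $\mathcal D_0$ in which each vector is either some $z^0_a$ or $Q_a$ times an earlier basis vector. Use one node for each basis vector, together with an absorbing home node that plays uniformly. Let I-state 1 belong to the home node.

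The node for $z^0_{y,u}$ plays $u$ on observing $y$, plays uniformly otherwise, and then goes home. The node for $Q_ax$ plays uniformly, goes to the node for $x$ if the letter is $a$, and goes home otherwise.

All nodes lead home, so the controller is admissible. By (1) and induction, the value vector of each node differs from that of home by a positive multiple of its basis vector. Every node occurs with every stored action, so the second rank condition holds. ∎

### A.3 Proofs for the Probe

#### A.3.1 Proof of Lemma 5

One inclusion is clear. For the other, let $c\ne0$ be a column vector with $f_jc=0$ for all $j\le N$. We show that $f_0A_wc=0$ for every word $w$.

By (3), the formal series $F(z)=\sum_jf_jz^j$ satisfies $F'=FA(z)$, where

$$A(z)=\sum_a\frac{\epsilon A_a}{1-\lambda_az}=\sum_a\frac{S_a}{z-1/\lambda_a},\qquad S_a=-\frac{\epsilon}{\lambda_a}A_a .$$

Each $S_a$ has spectral radius at most $4\epsilon$, and $\sum_aS_a$ has spectral radius at most $4\epsilon m$.

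Let $\delta(z)=\prod_a(1-\lambda_az)$, and define

$$c_0=c,\qquad c_{j+1}=\delta\,(c_j'+Ac_j).$$

Then $c_j$ is a polynomial vector of degree at most $j(m-1)$. Since $Fc_{j+1}=\delta\,(Fc_j)'$,

$$Fc_j=O(z^{N+1-j}).\tag{8}$$

Let $k\le2n$ be the first index for which $c_k$ depends linearly on $c_0,\dots,c_{k-1}$ over $\mathbb C(z)$. Their span $U$ is invariant under $d/dz+A$.

**The space $U$ is constant.** Divide $c_0\wedge\dots\wedge c_{k-1}$ by the greatest common divisor of its entries. This gives a polynomial vector $\psi(z)$ with no complex zero. Invariance of $U$ gives

$$\psi'+A^{[k]}\psi=\alpha\psi\tag{9}$$

for a scalar rational function $\alpha$. Here $A^{[k]}$ is the action of $A$ on the $k$th exterior power by the Leibniz rule. Its eigenvalues are sums of $k$ eigenvalues of $A$.

Because $\psi$ has no zero, the poles of $\alpha$ are simple and lie among the points $1/\lambda_a$. Taking residues in (9) shows that the residue $\alpha_a$ is an eigenvalue of $S_a^{[k]}$. Thus $|\alpha_a|\le4k\epsilon$. Equation (9) also gives $\alpha=O(1/z)$ at infinity, so

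$$\alpha=\sum_a\frac{\alpha_a}{z-1/\lambda_a}.$$

Let $\ell$ be the degree of $\psi$. Comparing the terms of order $z^{\ell-1}$ at infinity shows that $\sum_a\alpha_a-\ell$ is an eigenvalue of $(\sum_aS_a)^{[k]}$. Therefore

$$\ell\le8k\epsilon m\le\tfrac12 .$$

So $\psi$ is constant, and $U$ is spanned by the constant space $U_0=\{x:x\wedge\psi=0\}$.

For $x\in U_0$ we have $A(z)x\in U$, and taking residues gives $A_ax\in U_0$. Since $c\in U_0$, every $A_wc$ lies in $U_0$.

**The vector $f_0$ annihilates $U_0$.** Let the columns of $V$ be a basis of $U_0$, and write $(c_0,\dots,c_{k-1})=VW(z)$. The polynomial $\det W$ is non-zero and has degree at most $(m-1)k(k-1)/2$.

By (8), $FVW=O(z^{N+2-k})$. Multiplying by the adjugate of $W$ gives

$$FV\det W=O(z^{N+2-k}).$$

Since $N\ge mk^2$, the exponent exceeds the degree of $\det W$. Hence $f_0V=0$. ∎

#### A.3.2 Proof of Theorem 4

The probe is admissible by Section 2.2.

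**Condition 1.** Let $f_j$ be the sum of the rows of $\Pi^\top$ belonging to $(+,j)$, minus the corresponding sum for $(-,j)$. The uniform move and the default move cancel from the balance equations for these differences. What remains is (3) with $A_a=Q_a$, and

$$f_0=\tfrac14\mathbf 1^\top\Pi^\top\bar Q .$$

The matrices $Q_a$ are substochastic, so Lemma 5 applies. The rows of $\Pi^\top$ therefore span a space containing every $f_0Q_w$. The Cesàro limit of $f_0\bar Q^t$ is $b/4$, so this space contains $\mathcal R$. The reverse inclusion was shown in Appendix A.2.

**Condition 2.** The vector $X_h$ depends only on the node of $h$. All recording nodes play uniformly and enter each steering node with the same probability. They therefore generate the same law of future rewards, and all have value vector $X_1$.

Let $X_1+Y_j$ be the value vector of $(*,j)$. Subtracting the corresponding equations (1) gives

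$$Y_j=\beta\sum_a\Big(\kappa_a(0,j)z_a+\sum_{1\le i<j}\kappa_a(i,j)Q_aY_i\Big).$$

On $\mathbb R^{n_s}\oplus\mathbb R$, define $\hat Q_a(x,t)=\beta(Q_ax+tz_a,\,0)$. Put $Y_0=(0,1)$, and identify $Y_j$ with $(Y_j,0)$ for $j\ge1$. The last equation is then the transpose of (3).

The maps $\hat Q_a$ are block triangular, with diagonal blocks $\beta Q_a$ and $0$, and $n_s+1\le2n$. Lemma 5 therefore applies to their transposes. Discarding the last coordinate gives

$$\mathcal D=\operatorname{span}\{Y_1,\dots,Y_N\}=\operatorname{span}_{w,a}\{Q_wz_a\},$$

which is condition 2.

**Condition 3.** The vectors in question are $e_u\otimes(Y,1)$, for every coordinate vector $e_u$ and every $Y\in\{0,Y_1,\dots,Y_N\}$. They span the required space. ∎

### A.4 Proofs of Theorem 6 and Corollary 7

**Lemma 9** *Let $Q_a$ belong to any world with $d\le2n$ states, not necessarily satisfying Assumption 1. Let $f_0$ be any row vector and $c$ any column vector, and define $f_j$ by (3) with $A_a=Q_a$. For every policy $\sigma$ and every $t\ge0$,*

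$$\sum_{|w|=t}\sigma(w)\,|f_0Q_wc|\le C_0(1+t)^{d-1}\max_{j\le N}|f_jc|,$$

*where $C_0$ depends only on $n$, $n_o$ and $n_u$.*

**Proof** Define a Euclidean seminorm on row vectors by

$$\|x\|_*^2=\sum_w(4m)^{-|w|}(xQ_wc)^2 .$$

The series converges, and

$$\|x\|_*^2=(xc)^2+\frac1{4m}\sum_a\|xQ_a\|_*^2 .\tag{10}$$

*Step 1: $\|f_0\|_*\le C_1\max_{j\le N}|f_jc|$.*

The null space of the seminorm is invariant under every $Q_a$. Pass to the quotient and choose orthonormal coordinates. If the quotient is zero, there is nothing to prove. Otherwise the induced matrices $A_a$ and vector $\bar c$ satisfy three conditions:

- $I=\bar c\bar c^\top+\frac1{4m}\sum_aA_aA_a^\top$, by (10);
- every convex combination of the $A_a$ has spectral radius at most 1;
- $\sum_aA_a\otimes A_a$ has spectral radius at most $m$.

The last two hold for the substochastic matrices $Q_a$ and pass to quotients. In each dimension up to $2n$, the tuples satisfying all three conditions form a compact set.

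For any tuple in this set, iterate the first condition and use the third to obtain

$$I=\sum_w(4m)^{-|w|}A_w\bar c\bar c^\top A_w^\top .$$

Thus no unit vector $f_0$ annihilates every $A_w\bar c$. By Lemma 5, $\max_{j\le N}|f_j\bar c|>0$. This quantity is continuous in the tuple and the unit vector, so it has a positive minimum. Step 1 follows, with $C_1$ depending only on $n$ and $m$.

*Step 2: growth in $t$.*

For a seminorm $\chi$, put

$$(T\chi)(x)=\sum_y\max_u\chi(xQ_{y,u}).$$

The operator $T$ maps seminorms to seminorms. It is monotone, subadditive and positively homogeneous. Induction on $t$ gives

$$\sum_{|w|=t}\sigma(w)\chi(xQ_w)\le(T^t\chi)(x).$$

Moreover $T\|\cdot\|_1\le\|\cdot\|_1$, and (10) gives $T\|\cdot\|_*\le2n_o\sqrt m\,\|\cdot\|_*$.

Choose an orthonormal basis of $\mathbb R^d$ in which $\|x\|_*^2=\sum_is_i^2x_i^2$, with $0\le s_1\le\dots\le s_d$. The $\ell_1$ norm still refers to the original coordinates. Let $L_j$ be the span of the first $j-1$ basis vectors, and put

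$$\chi_j(x)=s_j\min_{x'\in L_j}\|x-x'\|_1 .$$

Since $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$,

$$s_j|x_j|\le\chi_j(x)\le\sqrt d\,\|x\|_* .$$

Write $x=x'+x''$, where $x'\in L_j$ attains the minimum. For $i<j$, the inclusion $L_i\subseteq L_j$ gives

$$s_i|x'_i|\le s_i|x_i|+s_i\|x''\|_1\le2\chi_i(x).$$

Hence $\|x'\|_*\le2\sum_{i<j}\chi_i(x)$. Bound $T\chi_j(x'')$ using the $\ell_1$ norm, and $T\chi_j(x')$ using $\|\cdot\|_*$. This gives

$$T\chi_j\le\chi_j+\Lambda\sum_{i<j}\chi_i,\qquad \Lambda=4n_o\sqrt{md}.$$

For $\xi\ge1$ we have $\xi^{j-1}+\Lambda\sum_{i<j}\xi^{i-1}\le(\xi+\Lambda)^{j-1}$. Induction on $t$ therefore yields

$$T^t\chi_j\le\sqrt d\,(1+\Lambda t)^{j-1}\|\cdot\|_* .$$

Finally, $|xc|\le\|x\|_*\le\sum_j\chi_j(x)$. Combining this with Step 1 proves the lemma. ∎

**Proof of Theorem 6** Let $h_u$ be the I-state with node $(+,0)$ and stored action $u$. Put $\bar\Delta_y=\frac1{n_u}\sum_u\Delta_{y,h_u}$. Equations (2) and (6) give

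$$\Pi^\top z_{y,u}=\Delta_{y,h_u}-\bar\Delta_y,\qquad \Pi^\top\rho=-\sum_{y,h}\omega(h|1,y)\,(\Delta_{y,h}-\bar\Delta_y).$$

Each $f_j$ of Appendix A.3.2 is a fixed signed sum of rows of $\Pi^\top$. Thus $f_jz_a$ and $f_j\rho$ are linear functions of the gradient, with coefficients that do not depend on the world. Also $v=4f_0$.

Apply Lemma 9 with $c=\rho$ and with each $c=z_a$, using $\sigma(wa)\le\sigma(w)$. This gives

$$|A_t(\sigma,v)|\le C(1+t)^{n_s-1}\|\nabla^\phi\eta\|_\infty .$$

Averaging (7) over $t<H$ proves the first inequality.

For the second, apply the same argument to the disjoint union of the two worlds. Use the row vector $(f_0,-\tilde f_0)$ and the column vectors $(\rho,\tilde\rho)$ and $(z_a,\tilde z_a)$. The quantities $f_jc$ are then the same linear functions, evaluated at the difference of the gradients. ∎

**Proof of Corollary 7** We have $\sum_t2\exp(-\lfloor t/\tau\rfloor)<4\tau$. Writing $X=\sum_t(P^tr-\eta\mathbf 1)$ gives $s\le8R\tau$. The same estimate for the better controller $\sigma$ gives $V_H(\sigma)\ge G-4R\tau/H$.

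Take $H=\lceil24R\tau/G\rceil$, which is at most $26R\tau/G$ because $G\le2R$. Theorem 6 gives $G/2\le CH^{n_s-1}\|\nabla^\phi\eta\|_\infty$. ∎

### A.5 Proof of Theorem 8

**The worlds.** Our worlds always emit observation 1. They read the first action as the bit 0 and every other action as the bit 1.

For a function $c:\{0,1\}^{2L}\to[-1,1]$, a *reader* runs for $2L$ steps and carries a sign.

1. It stores the action bits until it has read a prefix $v$ of length $L$.
2. On the transition that completes $v$, it draws $v'\in\{0,1\}^L$ uniformly and multiplies its sign by a random sign of mean $c(vv')$. It keeps $v'$ and forgets $v$.
3. It compares the next $L$ action bits with $v'$, deleting each bit once checked. At any mismatch it replaces its sign by a fresh uniform sign.

Given action bits $w$, the reader multiplies the expected sign by $2^{-L}c(w)$. It has $2\big((2^L-1)+(2^{L+1}-2)\big)=6\cdot2^L-6$ states.

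The world has a waiting state, which it leaves with probability $1/2$ at each step. It then runs $k$ readers in succession, starting with sign $+1$. It spends one step in a state whose reward is the final sign, and returns to waiting. All other rewards are zero. There are at most $6k2^L$ states.

The waiting state is always reached and can be occupied for arbitrarily long. Hence Assumption 1 holds, and every controller of Section 6 is admissible.

The controller evolves independently of the timing of the rounds. Let $M^0$ and $M^1$ be the sums of its matrices $M_{1,u}$ over the actions with bit 0 and bit 1. Let $\xi$ be the stationary distribution of $M^0+M^1$. For readers $c_1,\dots,c_k$,

$$\eta=\gamma\,\xi\,C_1\cdots C_k\mathbf 1,\qquad C_l=\sum_{w\in\{0,1\}^{2L}}c_l(w)M^{w_1}\cdots M^{w_{2L}},\tag{11}$$

where $\gamma>0$ depends only on $k$ and $L$.

**Part (a).** Take $k=2$ and the least $L\ge1$ with $4^L/2>n_g$. Then $4^L\le8n_g$, so the world has at most $34\sqrt{n_g}$ states.

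Choose $c_1\ne0$, supported on words beginning with 1, such that $\xi C_1=0$ at the given controller. Choose $c_2\ne0$, supported on words ending with 1, such that $C_2\mathbf 1=0$. Each choice is possible because it imposes $n_g$ homogeneous linear equations on $4^L/2$ unknowns. Scale both functions into $[-1,1]$.

By (11), $\eta$ is the inner product of two smooth vector functions of the parameters. Both vanish at the given controller. Hence $\eta$ and its gradient are zero there.

Choose words $w$ and $w'$ with $c_1(w)c_2(w')\ne0$, and change the sign of $c_1$ if necessary to make this product positive. Consider the controller that repeats $ww'0^{4L}$ forever. The only windows of length $4L$ that begin and end with 1 are the aligned copies of $ww'$. Its average reward is therefore $\gamma c_1(w)c_2(w')/(8L)>0$.

**Part (b).** Take $k=1$ and the least $L$ with $4^{L-1}>n_g(n_g+n_u)$. The world has at most $24(n_g+n_u)$ states. Let $c$ range over the cube of functions supported on words that begin and end with 1. This cube has dimension $4^{L-1}$.

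The controller that always plays bit 0 earns zero. For a word $w$ in the allowed support, the controller that repeats $w0^{2L}$ earns $\gamma c(w)/(4L)$. So the differences of average reward determine $c$.

Fix the controller given to the procedure. By (11), its gradient is linear in $c$. At most $n_g(n_g+n_u)$ entries can be non-zero, so this linear map has a non-zero kernel vector. On each line parallel to that vector, the procedure is correct for at most one $c$. It is therefore correct only on a null subset of the cube.

By Fubini's theorem, over the random controller and any randomness in the procedure, there is a $c$ for which it succeeds with probability zero. ∎

## References

D. Aberdeen and J. Baxter. Internal-state policy-gradient algorithms for partially observable Markov decision processes. Manuscript, 2002.

J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

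A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.

D. Bertrand and F. Beukers. Équations différentielles linéaires et majorations de multiplicités. *Annales Scientifiques de l'École Normale Supérieure*, 18, 1985.

J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications*, 368, 2003.

A. Bogdanov and H. Wee. More on noncommutative polynomial identity testing. In *IEEE Conference on Computational Complexity*, 2005.

B. Boots, S. M. Siddiqi, and G. J. Gordon. Closing the learning-planning loop with predictive state representations. *International Journal of Robotics Research*, 30(7), 2011.

J. W. Carlyle and A. Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5(1), 1971.

M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

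J. Epperlein and F. Wirth. The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633, 2023.

M. A. Forbes and A. Shpilka. Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. In *IEEE Symposium on Foundations of Computer Science*, 2013.

*From goal competence to predictive world models in POMDPs.* arXiv:2612.45693.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5), 2012.

M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. In *Advances in Neural Information Processing Systems*, 2001.

N. Meuleau, L. Peshkin, K.-E. Kim, and L. P. Kaelbling. Learning finite-state controllers for partially observable environments. In *Uncertainty in Artificial Intelligence*, 1999.

OpenAI. One rational matrix hitting point for noncommutative formulas. Preprint, 2026. Cited from memory.

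*Predictive initialization of finite-state controllers for POMDPs.* arXiv:2612.15300.

J. Richens, D. Abel, A. Bellot, and T. Everitt. General agents contain world models. In *International Conference on Machine Learning*, 2025.

Y. Tang, Y. Zheng, and N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. *Mathematical Programming*, 202, 2023.

J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, and R. Tedrake. Globally convergent policy search for output estimation. In *Advances in Neural Information Processing Systems*, 2022.
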